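# Iterated likelihood screening for longitudinal data with time interactions: the logarithmic cost of estimating the variance components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Likelihood screening ranks the covariates of a longitudinal study by fitting, for each one, a linear mixed model with a main effect and interactions with time. Its sure screening property requires every active covariate to carry a marginal signal, and iteration has been suggested as a remedy when this fails. We determine the worst-case order of the number of iterations when one covariate is added at a time. We consider balanced studies with $m$ visits, baseline covariates, time coded as a factor, and $q$ random effects, where $q\le m/2$ or $q=m$. Let $s$ be the number of active covariates, $\rho$ the signal-to-noise ratio, and $L=\log\max\{2,\min(q,s,\rho)\}$. Under bounds on the sparse eigenvalues of the design and a lower bound on the nonzero effects, $O(sL)$ steps retain all active covariates with high probability. No marginal signal condition is needed. We then construct Gaussian models, with correlation matrix arbitrarily close to the identity, in which order $sL$ steps are necessary. With known variance components $O(s)$ steps suffice, so the logarithm is caused by estimating them. As a by-product, we find the worst-case order of the number of iterations of rank-aware order recursive matching pursuit under a fixed restricted isometry constant.

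**Keywords:** Forward selection, interactions, linear mixed models, longitudinal analysis, lower bound, sure screening property, variable screening

## 1 Introduction

Longitudinal studies with omics measurements often have far more candidate covariates than subjects. A common strategy, due to Fan and Lv [1], is to discard most covariates by a marginal criterion before fitting a joint model. The screening step should keep every active covariate with high probability, while keeping few covariates in total.

Bratsberg, Ghosh and Thoresen [2] developed such a step for covariates whose effects change with time. Building on conditional screening [3], they rank each covariate by the maximized likelihood of a mixed model containing time, the covariate and their interaction. Their sure screening theorem assumes that each active covariate has a sufficiently large marginal signal, and it does not bound the size of the retained set. Correlation between covariates can remove a marginal signal, so they suggest iterating the procedure on residuals. They do not analyse this version. More recently, Ghosh and Thoresen [4] studied robust screening with a proxy covariance matrix, and also discussed iteration.

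Iteration is well understood for independent outcomes. Fan, Samworth and Wu [5] proposed conditioning on the covariates already selected. Wang [6] proved sure screening for forward regression, with a number of steps that is polynomial in the sparsity $s$ and in the inverse of the smallest coefficient. Zhang [7] showed that orthogonal matching pursuit needs only $O(s)$ steps under a restricted isometry condition, whatever the relative sizes of the coefficients. His argument covers convex losses with bounded restricted condition number.

The mixed model falls outside this theory for a reason observed in [2]: the fitted random effects absorb the effects of omitted covariates. In the simulations of [2] this is beneficial, and a superfluous random slope improves the screening. Under iteration, it means that the fitted covariance matrix changes along the path. Different time contrasts shrink at different speeds, so the metric used to compare covariates keeps changing.

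The closest results that we know concern the noise-free version with an unstructured covariance matrix. This is the rank-aware order recursive matching pursuit of Davies and Eldar [8]; see also [9]. For a coefficient matrix of rank $q$ with rows in general position, Kim, Wang, Nguyen and Shim [10] proved recovery in $s$ steps under a restricted isometry constant of order $\sqrt{q/s}$. For rank one, they also proved recovery in $8s$ steps under an absolute constant.

In this paper we determine how far iteration can improve the guarantee of [2]. We treat baseline covariates and dummy-coded time, with $q\le m/2$ or $q=m$ random effects for $m$ visits. Under bounded sparse eigenvalues and a lower bound on the nonzero effects, the marginal signal condition can be dropped if $O(sL)$ covariates are retained. Here $L$ is the logarithm of the smallest of $q$, $s$ and the signal-to-noise ratio, truncated below at $\log 2$. Our main example shows that the factor $L$ cannot be removed, however small a fixed bound is placed on the multicollinearity. In particular, the linear bound of [10] for rank one has no extension that is uniform in the rank. To our knowledge, both the upper and the lower bound are new.

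*Notation:* The Euclidean norm is $\|\cdot\|$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. We say that $A\preceq B$ *on* a subspace $W$ if $v^TAv\le v^TBv$ for all $v\in W$.

## 2 Models and Methods

We observe $n$ independent subjects at the same $m$ visits. Subject $i$ has baseline covariates $x_{i1},\dots,x_{ip}$ and response
$$
y_i=\tau+\sum_{k=1}^p x_{ik}\theta_k+Qb_i+\epsilon_i\in\mathbb R^m. \tag{1}
$$
Here $b_i\sim\mathcal N(0,G)$ and $\epsilon_i\sim\mathcal N(0,\sigma^2I_m)$ are independent of each other and of the covariates. The matrix $Q$ is known, of size $m\times q$ and rank $q\ge1$.

Since time is a factor, the main effect and the $m-1$ interaction coefficients of covariate $k$ together form an unrestricted profile $\theta_k\in\mathbb R^m$. This is the setting of Example 3 in [2], with a general $Q$. The error covariance $V=QGQ^T+\sigma^2I_m$ belongs to
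$$
\mathcal V=\{QGQ^T+\sigma^2I_m:\ G\succeq0,\ \sigma^2>0\}.
$$
We assume throughout that $q\le m/2$ or $q=m$. In the second case the covariance is unstructured.

Let $\Theta$ be the matrix with rows $\theta_k^T$. The active set is $\mathcal B=\{k:\theta_k\neq0\}$, and $s=|\mathcal B|\ge1$. Define
$$
\mu=\min\Big\{1,\ \min_{k\in\mathcal B}\theta_k^TV^{-1}\theta_k\Big\},\qquad
\rho=\lambda_{\max}(V^{-1}\Theta^T\Theta),\qquad
L=\log\max\{2,\min(q,s,\rho)\}.
$$
Thus $\mu$ measures the weakest effect in the joint model, and $\rho$ is the signal-to-noise ratio.

### 2.1 Iterated likelihood screening

Conditioning on time amounts to centring each column of the data. After centring and dividing by $\sqrt n$, we write (1) as $Y=X\Theta+E$. Let $x_k$ be the $k$th column of $X$, and let $P_S$ be the projection onto the span of $\{x_k:k\in S\}$.

All visits share the same regressors, so generalized and ordinary least squares agree. Up to an additive constant and the factor $n/2$, a model with residual cross-product matrix $\Sigma$ therefore has maximized log-likelihood
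$$
l(\Sigma)=\max_{W\in\mathcal V}\{-\log\det W-\operatorname{tr}(W^{-1}\Sigma)\}.
$$

Start with $S_0=\emptyset$. Given $S_t$, put
$$
\Sigma_t=Y^T(I-P_{S_t})Y,\qquad c_{kt}=Y^T(I-P_{S_t})x_k.
$$
Step $t$ forms $S_{t+1}$ by adding an index $k\notin S_t$ that maximizes
$$
l\big(\Sigma_t-c_{kt}c_{kt}^T/v_{kt}\big). \tag{2}
$$
Ties may be broken arbitrarily. We consider two choices of $v_{kt}$.

* The *residual version* takes $v_{kt}=\|x_k\|^2$. It applies the screening of [2] to the current fixed-effects residuals, as suggested there.
* The *conditional version* takes $v_{kt}=\|(I-P_{S_t})x_k\|^2$. It includes the selected covariates and their time interactions in the conditioning set.

The results for model (1) hold for both versions.

**An illustrative example.** Let two standardized covariates have correlation $\omega\ne0$, and let their profiles $\theta_1=-\omega\theta_2\ne0$ be the only nonzero ones. Then $\operatorname{Cov}(x_{i1},y_i)=\theta_1+\omega\theta_2=0$. Covariate 1 has no marginal signal, whichever random effects are fitted. It acquires a signal once covariate 2 has been selected. This is the longitudinal form of the cancellation described in [1]. $\square$

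### 2.2 Sure screening properties

In this subsection the design is fixed and the procedure is run for $D\le p$ steps. We use two conditions, stated in Appendix A. Condition A.1 places the sparse eigenvalues of order $D+s$ in $[1-\delta,1+\delta]$, for an arbitrary $\delta\in(0,1)$. Condition A.2 requires $n\mu\ge CD(m+\log p)$. All proofs are in Appendix B.

We begin with a benchmark, which is a multivariate form of the argument of Zhang [7].

**Proposition 1.** *Suppose that $V$ is known, so that $\mathcal V$ is replaced by $\{V\}$ in the definition of $l$. For each $\delta\in(0,1)$ there is $C=C(\delta)$ such that, if $D\ge Cs$ and Conditions A.1 and A.2 hold, then*
$$
\Pr(\mathcal B\subset S_D)\ge1-p^{-D}-2e^{-n/200}.
$$

The next theorem treats the actual procedure, in which the variance components are estimated in every fit.

**Theorem 2.** *For each $\delta\in(0,1)$ there is $C=C(\delta)$ such that, if $D\ge CsL$ and Conditions A.1 and A.2 hold, then*
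$$
\Pr(\mathcal B\subset S_D)\ge1-p^{-D}-2e^{-n/200}.
$$

For a random intercept, or a random intercept and slope with $m\ge4$, the theorem gives $O(s)$ steps. There is no upper bound on the effects or on the condition number of $V$. If $m$ and $s$ are bounded and $\mu\ge n^{-2\kappa}$ with $\kappa<1/2$, then Condition A.2 allows $\log p$ to be a small multiple of $n^{1-2\kappa}$.

## 3 Sharpness results

### 3.1 A worst-case example

**Theorem 3.** *For each $\delta\in(0,1)$ there are constants $A_0$ and $C_1$ with the following property. Let $A\ge A_0$ be an integer, let $s\ge8^A$, and let $Q$ have rank $q\ge8^A$. There is a model (1) with Gaussian covariates, defined for all $p$ at least some $p_0$, such that:*

1. *the covariates are standardized, and their correlation matrix has all eigenvalues in $[1-\delta,1+\delta]$;*
2. *there are exactly $s$ nonzero profiles, these profiles and $V$ do not depend on $n$ or $p$, and $\rho\le e^{C_1A}$;*
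3. *as $n\to\infty$ with $p\ge p_0$ and $\log p=o(n)$,*
$$
\Pr\big(|\mathcal B\setminus S_D|\ge s/2\big)\to1\qquad\text{for } D=\lfloor10^{-5}\delta As\rfloor.
$$

Taking $A=\lfloor\log_8\min(q,s)\rfloor$, with $\min(q,s)$ large, we see that half of the active covariates can be missing after order $\delta s\log\min(q,s)$ steps. On the same data, Proposition 1 finds all of them in $O(s)$ steps if $V$ is supplied.

The example superimposes $A$ families of time contrasts, whose residual variances decay at the relative speeds $1,2^{-1},\dots,2^{-(A-1)}$. All families share the same active covariates, but each has its own inactive ones. At any step, an active covariate has an appreciable conditional signal from only $O(1/\delta)$ of the families, on average. Its likelihood gain therefore does not grow with $A$. The number of inactive covariates able to compete with it does grow with $A$.

### 3.2 Threshold value

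The two theorems determine the order of the number of covariates that must be retained. Fix $Q$, $s$, $\delta\in(0,1)$ and a number $\rho>0$. Consider all models (1) with a fixed $V$, $s$ fixed nonzero profiles, signal-to-noise ratio at most $\rho$, and Gaussian covariates whose covariance eigenvalues lie in $[1-\delta,1+\delta]$.

Let $D^*$ be the smallest $D$ such that $\Pr(\mathcal B\subset S_D)\to1$ in all these models, as $n,p\to\infty$ with $\log p=o(n)$.

**Corollary 4.** *There are positive constants $c(\delta)$ and $C(\delta)$ such that*
$$
c(\delta)\,sL\le D^*\le C(\delta)\,sL,\qquad L=\log\max\{2,\min(q,s,\rho)\}.
$$

### 3.3 Noise-free data

For $Y=X\Theta$, rank-aware order recursive matching pursuit [8] selects the index maximizing $c_{kt}^T\Sigma_t^{+}c_{kt}/\|(I-P_{S_t})x_k\|^2$, where $+$ denotes the pseudoinverse.

**Corollary 5.** *Fix $\delta\in(0,1)$ and let $1\le q\le s$.*

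*(a) Suppose that $\Theta$ has $s$ nonzero rows and rank at most $q$, and that Condition A.1 holds for some $D\ge C(\delta)s\log(2q)$. Then the pursuit selects all of $\mathcal B$ within $D$ steps.*

*(b) If $q\ge q_0(\delta)$, there are such a $\Theta$ and a matrix $X$ with unit columns, with all eigenvalues of $X^TX$ in $[1-\delta,1+\delta]$, for which at least half of $\mathcal B$ is unselected after $\lfloor c\,\delta s\log q\rfloor$ steps. Here $c>0$ is an absolute constant.*

## 4 Discussion

In the setting studied here, iteration removes the marginal signal condition from likelihood screening. With a bounded number of random effects it needs only $O(s)$ steps. As the covariance model grows, estimating it can cost a logarithmic factor, and under Conditions A.1 and A.2 it cannot cost more. The full cost occurs already when the signal-to-noise ratio is polynomial in $\min(q,s)$, with an exponent depending on $\delta$.

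The constants in the example are large. It rules out a uniform guarantee, but does not predict poor performance in a study with four visits. We have also not determined the exact dependence of $D^*$ on $\delta$.

The upper bound does not cover time-varying covariates, unbalanced designs, or the range $m/2<q<m$. Condition A.1 with a fixed $\delta$ also excludes strong common factors when $D$ is large. Time-varying covariates appear to need a new argument, because the fitted residual matrices need not then decrease in the semidefinite order.

## Appendix A. Regularity conditions

**A.1** For every $u\in\mathbb R^p$ with at most $D+s$ nonzero entries,
$$
(1-\delta)\|u\|^2\le\|Xu\|^2\le(1+\delta)\|u\|^2.
$$

**A.2** With the constant $C=C(\delta)$ of the result in question,
$$
n\mu\ge CD(m+\log p).
$$

Rescaling the covariates does not change the selected sets. Since $\delta$ may be close to one, Condition A.1 covers any design with bounded sparse condition number, after rescaling.

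## Appendix B. Proofs

### B.1 Proof of Proposition 1

The notation and the two lemmas of this subsection are also used for Theorem 2.

Put $\nu=6D(m+\log p)/n$, so that $\nu\le6\mu/C$. We take $C$ large enough that $D\ge s$, $n\ge100m$ and $\nu\le1/4$, and that the finitely many smallness requirements on $\nu/\mu$ below hold.

We use two standard inequalities. First, $\Pr(\chi^2_d\ge2d+3x)\le e^{-x}$ [11]. Second, for $n'\ge m$, all singular values of an $n'\times m$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt{n'}$, with probability at least $1-2e^{-x^2/2}$ [12].

For $|S|=D$, the variable $n\operatorname{tr}(V^{-1}E^TP_{\mathcal B\cup S}E)$ is chi-squared with at most $2mD$ degrees of freedom. Apply the first inequality with $x=2D\log p$ and take a union bound over $S$. Apply the second with $n'=n-1$ and $x=\sqrt n/10$. With probability at least $1-p^{-D}-2e^{-n/200}$, we obtain
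$$
\tfrac12V\preceq E^TE\preceq2V,\qquad \max_{|S|\le D}\operatorname{tr}(V^{-1}E^TP_{\mathcal B\cup S}E)\le\nu. \tag{3}
$$
We work on this event. For $t<D$, all matrices in (2) then dominate $V/4$, so the procedure is well defined.

Let $S_\infty=\mathcal B\cup S_D$, write $P_t=P_{S_t}$, and set
$$
H_t=Y^T(P_\infty-P_t)Y,\qquad \mathcal E=E^TP_\infty E,\qquad N=E^T(I-P_\infty)E.
$$
Then $\Sigma_t=H_t+N$, the matrices $H_t$ decrease, and $H_\infty=0$. By (3), $V/4\preceq N\preceq2V$ and $\mathcal E\preceq N$. Let
$$
R(t,t')=|\mathcal B\cap(S_{t'}\setminus S_t)|.
$$

**Lemma 1.** *There is $K_0=K_0(\delta)\ge1$ such that, for $t<D$, $t'\in\{t,\dots,D,\infty\}$ and $J=\mathcal B\cap(S_{t'}\setminus S_t)$,*
$$
H_t\preceq K_0\Big(\sum_{k\in J}c_{kt}c_{kt}^T+H_{t'}+\mathcal E\Big). \tag{4}
$$
*If $\mathcal B\not\subset S_D$, then also $\operatorname{tr}(V^{-1}H_t)\ge(1-\delta)\mu/4$.*

**Proof.** Put $T_t=\mathcal B\setminus S_t$ and $M_t=\Theta_{T_t}^T\Theta_{T_t}$. We have
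$$
(P_\infty-P_t)Y=(I-P_t)X_{T_t}\Theta_{T_t}+(P_\infty-P_t)E.
$$
The Gram matrix of $(I-P_t)X_{T_t}$ is a Schur complement of a matrix covered by A.1. Its eigenvalues therefore lie in $[1-\delta,1+\delta]$. Hence, for all $t$,
$$
H_t\preceq4M_t+2\mathcal E,\qquad(1-\delta)M_t\preceq2H_t+2\mathcal E. \tag{5}
$$

Let $C_J=X_J^T(P_\infty-P_t)Y$, whose rows are the $c_{kt}^T$ with $k\in J$. Since $T_t$ is the disjoint union of $J$ and $T_{t'}$, every $v\in\mathbb R^m$ satisfies
$$
(1-\delta)\|\Theta_Jv\|\le\|C_Jv\|+2\|\Theta_{T_{t'}}v\|+2\|P_\infty Ev\|.
$$
Square this inequality, use $M_t=\Theta_J^T\Theta_J+M_{t'}$, and apply (5) at $t$ and at $t'$. This gives (4).

If $\mathcal B\not\subset S_D$, then $\operatorname{tr}(V^{-1}M_t)\ge\mu$. The last claim follows from (5) when $\nu\le(1-\delta)\mu/4$. $\square$

The next lemma uses the idea of geometrically decreasing residuals from [7].

**Lemma 2.** *Let $h_0\ge\dots\ge h_D\ge0$, $I\subset\{0,\dots,D-1\}$, $\kappa\ge1$ and $\nu>0$. Suppose that the numbers $\varepsilon_t$ satisfy, for all $t\in I$ and $t\le t'\le D$,*
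$$
h_t\le\kappa\{R(t,t')\varepsilon_t+h_{t'}+\nu\},\qquad h_t\le\kappa s\varepsilon_t,\qquad \nu\le s\varepsilon_t.
$$
*Then $\sum_{t\in I}(h_t-h_{t+1})/\varepsilon_t\le28\kappa^2s$.*

**Proof.** Put $\beta=4\kappa$. The steps with $h_t\le\beta\nu$ contribute at most $\beta s$.

For $j\in\mathbb Z$, let $I_j=\{t<D:\beta^{j-1}<h_t\le\beta^j\}$, and let $r_j$ count the steps of $I_j$ that select an active covariate. The decrements of $h$ over $I_j$ sum to at most $\beta^j$.

Suppose that $h_D\le\beta^{j-2}$, and let $t'$ be the first time at which $h_{t'}\le\beta^{j-2}$. For $t\in I\cap I_j$ with $h_t>\beta\nu$, both $\kappa h_{t'}$ and $\kappa\nu$ are at most $h_t/4$. Therefore
$$
\beta^{j-1}<h_t\le2\kappa(r_j+r_{j-1})\varepsilon_t.
$$
These steps contribute at most $2\kappa\beta(r_j+r_{j-1})$, and the sum over $j$ is at most $4\kappa\beta s$.

At most two nonempty classes have $h_D>\beta^{j-2}$. By the second assumption, each contributes at most $\kappa\beta s$. Adding the three bounds proves the lemma. $\square$

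**Proof of Proposition 1.** Suppose that $\mathcal B\not\subset S_D$. Put
$$
h_t=\operatorname{tr}(V^{-1}H_t),\qquad \varepsilon_t=\max_{k\notin S_t}c_{kt}^TV^{-1}c_{kt}.
$$
In both versions, $\|(I-P_t)x_k\|^2\le v_{kt}\le2$. Thus $h_t-h_{t+1}\ge\varepsilon_t/2$.

Lemma 1 gives $h_t\le K_0\{R(t,t')\varepsilon_t+h_{t'}+\nu\}$. With $t'=\infty$, it gives $(1-\delta)\mu/4\le h_t\le K_0(s\varepsilon_t+\nu)$. For small $\nu/\mu$, this implies $s\varepsilon_t\ge\nu$ and $h_t\le2K_0s\varepsilon_t$. Lemma 2 now yields $D\le224K_0^2s$, a contradiction for large $C$. $\square$

### B.2 Proof of Theorem 2

We first compare the fitted covariance with a linear function of the residual matrix. Let $P_Q$ be the projection onto the range of $Q$, and define
$$
w(\Sigma)=\operatorname{tr}\{(I-P_Q)\Sigma\},\qquad \Pi(\Sigma)=P_Q\Sigma P_Q+\frac{w(\Sigma)}{m}I_m.
$$
The map $\Pi$ is linear and preserves $\preceq$. Let $\widehat V(\Sigma)$ be the maximizer in the definition of $l(\Sigma)$.

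**Lemma 3.** *Let $\Sigma\succ0$ and $A=\Pi(\Sigma)$.*

*(a) We have $A/2\preceq\widehat V(\Sigma)\preceq2A$.*

*(b) For $M\succeq0$, we have $\frac12\operatorname{tr}(A^{-1}M)\le\operatorname{tr}\{A^{-1}\Pi(M)\}\le\operatorname{tr}(A^{-1}M)$.*

*(c) If $\Sigma'=\Sigma-cc^T\succ0$, then $\frac12c^TA^{-1}c\le l(\Sigma')-l(\Sigma)\le2c^T\Pi(\Sigma')^{-1}c$.*

**Proof.** If $q=m$, then $\widehat V(\Sigma)=\Sigma=A$, so (a) and (b) are immediate.

Let $q\le m/2$, and use blocks corresponding to the range of $Q$ and its orthogonal complement. Members of $\mathcal V$ have the form $W_1\oplus\sigma^2I$ with $W_1\succeq\sigma^2I$. Let $\lambda_i$ be the eigenvalues of $\Sigma_{11}$, and write $w=w(\Sigma)$. For fixed $\sigma^2$, the best $W_1$ has the eigenvectors of $\Sigma_{11}$ and the eigenvalues $\max(\lambda_i,\sigma^2)$. Differentiating in $\sigma^2$ gives
$$
w=(m-q)\widehat\sigma^2+\sum_{i=1}^q(\widehat\sigma^2-\lambda_i)_+.
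$$
Thus $w/m\le\widehat\sigma^2\le2w/m$, which proves (a).

For (b), note that
$$
\operatorname{tr}(A^{-1}M)=\operatorname{tr}(A_{11}^{-1}M_{11})+\frac mw\operatorname{tr}M_{22}.
$$
The quantity $\operatorname{tr}\{A^{-1}\Pi(M)\}$ is the same expression with $m/w$ replaced by $\operatorname{tr}(A^{-1})/m$. This number lies between $(m-q)/w$ and $m/w$.

In either case, evaluating each likelihood at the other's maximizer gives
$$
c^T\widehat V(\Sigma)^{-1}c\le l(\Sigma')-l(\Sigma)\le c^T\widehat V(\Sigma')^{-1}c.
$$
Part (c) now follows from (a). $\square$

Suppose that (3) holds and $\mathcal B\not\subset S_D$. We show that $D=O(sL)$, which contradicts $D\ge CsL$ for large $C$. All implied constants depend only on $\delta$.

**Step 1: Reduction to a sum of determinant decrements.** Define
$$
A_t=\Pi(\Sigma_t),\quad \bar H_t=\Pi(H_t),\quad \bar N=\Pi(N),\quad \Delta_t=A_t-A_{t+1}\succeq0,
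$$
$$
\varepsilon_t=\max_{k\notin S_t}\operatorname{tr}\{A_t^{-1}\Pi(c_{kt}c_{kt}^T)\},\qquad g_t=\log\det A_t-\log\det A_{t+1}.
$$

By Lemma 3 and $v_{kt}\le2$, the largest likelihood gain in (2) is at least $\varepsilon_t/4$. The selected index satisfies $c_{kt}c_{kt}^T/v_{kt}\preceq\Sigma_t-\Sigma_{t+1}$. By Lemma 3 again, its gain is at most $4\operatorname{tr}(A_{t+1}^{-1}\Delta_t)$. Hence
$$
\varepsilon_t\le16\operatorname{tr}(A_{t+1}^{-1}\Delta_t). \tag{6}
$$

Put $K=2(K_0+1)$. From (4) and $\mathcal E\preceq N$, we have
$$
\Sigma_t\preceq\frac K2\Big(\sum_{k\in J}c_{kt}c_{kt}^T+\Sigma_{t'}\Big). \tag{7}
$$
If step $t$ selects an inactive covariate, then (7) gives $A_t\preceq KA_{t+1}$. Since $\operatorname{tr}(A_t^{-1}\Delta_t)\le g_t$, it follows from (6) that
$$
\varepsilon_t\le16Kg_t\quad\text{for all but at most $s$ steps.} \tag{8}
$$

Next, $\widehat V(V)=V$, so Lemma 3(a) gives $V/8\preceq\bar N\preceq4V$. By Lemma 3(b), $\operatorname{tr}\{A_t^{-1}\Pi(\mathcal E)\}\le8\nu$. Applying $\Pi$ to (4), we obtain
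$$
\operatorname{tr}(\Omega\bar H_t)\le K_0\{R(t,t')\varepsilon_t+\operatorname{tr}(\Omega\bar H_{t'})+8\nu\}
\quad\text{whenever }0\preceq\Omega\preceq A_t^{-1}. \tag{9}
$$

Let $\lambda_{t1}\ge\dots\ge\lambda_{tm}\ge0$ be the eigenvalues of $\bar N^{-1}\bar H_t$. Lemmas 1 and 3(b) give $\sum_i\lambda_{ti}\ge(1-\delta)\mu/32$. Therefore
$$
\operatorname{tr}(A_t^{-1}\bar H_t)=\sum_i\frac{\lambda_{ti}}{1+\lambda_{ti}}\ge\frac{(1-\delta)\mu}{64}.
$$
Take $t'=\infty$ in (9), first with $\Omega=A_t^{-1}$ and then with a general $\Omega$. For small $\nu/\mu$, this gives
$$
s\varepsilon_t\ge\nu,\qquad \operatorname{tr}(\Omega\bar H_t)\le9K_0s\varepsilon_t\quad\text{whenever }0\preceq\Omega\preceq A_t^{-1}. \tag{10}
$$
In particular, $\varepsilon_t>0$. By (8), it remains to bound sums of $g_t/\varepsilon_t$.

**Step 2: The bound in terms of $\rho$.** For $u\ge1$, put
$$
h_t(u)=\operatorname{tr}\{(\bar H_t+u\bar N)^{-1}\bar H_t\}=\sum_i\frac{\lambda_{ti}}{\lambda_{ti}+u}.
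$$
Each $\lambda_{ti}$ is nonincreasing in $t$, and so is $h_t(u)$. The matrix $\Omega=(\bar H_t+u\bar N)^{-1}$ satisfies $\Omega\preceq A_t^{-1}$, and $\operatorname{tr}(\Omega\bar H_{t'})\le h_{t'}(u)$ for $t'\ge t$. By (9), (10) and Lemma 2,
$$
\sum_{t<D}\frac{h_t(u)-h_{t+1}(u)}{\varepsilon_t}=O(s),\quad\text{uniformly in }u. \tag{11}
$$

By (5), $H_0\preceq(16\rho+2)N$, so $\lambda_{ti}\le16\rho+2$. Put $u_0=16\rho+4$. Then
$$
\int_1^{u_0}\frac{\lambda}{\lambda+u}\frac{du}{u}=\log(1+\lambda)-\log(1+\lambda/u_0).
$$
For $0\le\lambda\le u_0-2$, the derivative of the right side is at least $1/\{2(1+\lambda)\}$. Consequently,
$$
g_t\le2\int_1^{u_0}\{h_t(u)-h_{t+1}(u)\}\frac{du}{u}.
$$
Together with (8) and (11), this gives $D=O(s\log(16\rho+4))$.

**Step 3: Directions in which the covariance shrinks.** For $t\le t'\le D$, let $d(t,t')$ be the number of positive eigenvalues of $A_t-KA_{t'}$. This number can only increase when the interval $[t,t']$ is enlarged. We need two further properties:
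$$
d(t,t')\le K\,R(t,t')\,\varepsilon_t, \tag{12}
$$
$$
d(t,t')>\min(q,s)\ \Longrightarrow\ d(t,t')\ge m/2. \tag{13}
$$

To prove (12), take a subspace of dimension $d(t,t')$ on which $KA_{t'}\preceq A_t$. Applying $\Pi$ to (7) shows that $\sum_{k\in J}\Pi(c_{kt}c_{kt}^T)\succeq A_t/K$ on this subspace. The trace of this sum against $A_t^{-1}$ is thus at least $d(t,t')/K$. It is also at most $R(t,t')\varepsilon_t$.

To prove (13), first suppose that $w(\Sigma_t)\le Kw(\Sigma_{t'})$. By (7), $A_t\preceq KA_{t'}$ on the orthogonal complement of $\{P_Qc_{kt}:k\in J\}$. Hence $d(t,t')\le\min(q,s)$. If instead $w(\Sigma_t)>Kw(\Sigma_{t'})$, then $q<m$, and $A_t-KA_{t'}$ is positive definite on the kernel of $P_Q$. This kernel has dimension at least $m/2$.

For $A\succ0$ and a subspace $W$ with basis matrix $U$, put $\Omega(W,A)=U(U^TAU)^{-1}U^T$, with value zero if $W=\{0\}$. The matrix $A^{1/2}\Omega(W,A)A^{1/2}$ is the projection onto $A^{1/2}W$. Thus $\Omega(W,A)$ increases with $W$ and is at most $A^{-1}$. Define
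$$
g_t(W)=\log\frac{\det(U^TA_tU)}{\det(U^TA_{t+1}U)}=\int_0^1\operatorname{tr}\{\Omega(W,A_t-u\Delta_t)\Delta_t\}\,du.
$$
This quantity is nonnegative and increasing in $W$, and $g_t(\mathbb R^m)=g_t$.

If $A_\alpha\preceq KA_\beta$ on $W$, and $W'\subset W$, then
$$
\sum_{\alpha\le t<\beta}\{g_t(W)-g_t(W')\}\le(\dim W-\dim W')\log K. \tag{14}
$$
Indeed, the sums telescope. The generalized eigenvalues of $(A_\alpha,A_\beta)$ on $W$ lie in $[1,K]$, and those on $W'$ interlace them.

**Step 4: The bound in terms of $\min(q,s)$.** Let $\bar a$ be the least integer with $2^{\bar a}>\min(q,s)$. For each level $a=0,\dots,\bar a$, cut the steps into consecutive blocks as follows. Start with $t_0=0$ and, for as long as possible, set
$$
t_{j+1}=\min\{t\in(t_j,D]:\ d(t_j,t)\ge2^a\}.
$$
The blocks $[t_j,t_{j+1})$ are called complete. The remaining steps form a final block, which may be empty. The final block and the last complete block, if there is one, are called terminal.

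By (12), every complete block selects an active covariate. Each level therefore has at most $s$ complete blocks. Discard the last step of every complete block. In total, at most $s(\bar a+1)$ steps are discarded.

The *core* of a complete block is the block without its last step, and the final block is its own core. A core $[\alpha,\beta)$ at level $a$ has $d(\alpha,\beta)<2^a$. We may therefore attach to its block a subspace, of codimension less than $2^a$, on which $A_\alpha\preceq KA_\beta$.

Let $W_t^a$ be the subspace attached to the level-$a$ block containing $t$. Then $W_t^0=\mathbb R^m$. Set $W_t^{\bar a+1}=\{0\}$ and
$$
e_{ta}=g_t(W_t^a)-g_t(W_t^a\cap W_t^{a+1})\ge0.
$$
We have $g_t(W_t^a)\le e_{ta}+g_t(W_t^{a+1})$. Iterate this inequality from $a=0$, stopping at the first level where $t$ lies in a terminal block, or at level $\bar a+1$. This gives
$$
g_t\le\sum_{a:\ t\text{ in a nonterminal block}}e_{ta}\ +\sum_{a:\ t\text{ in a terminal block}}g_t(W_t^a). \tag{15}
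$$

*Nonterminal blocks.* Put $d_a=2^a$ for $a<\bar a$, and $d_{\bar a}=m/2$. A nonterminal block $[t_j,t_{j+1})$ is followed by a complete block. By (12) and (13), each of its steps satisfies
$$
1/\varepsilon_t\le K\,R(t_j,t_{j+2})/d_a.
$$
If $a<\bar a$, its core meets at most two blocks of level $a+1$, because it cannot contain a complete one. On each of these pieces, $W_t^a\cap W_t^{a+1}$ is constant and has codimension at most $2^{a+1}$ in $W_t^a$. By (14), the sum of $e_{ta}$ over the core is at most $4d_a\log K$. For $a=\bar a$ the same bound holds, since (14) gives $m\log K$.

Summing over $j$, the cores of the nonterminal blocks at one level contribute at most $8Ks\log K$ to $\sum_te_{ta}/\varepsilon_t$.

*Terminal blocks.* Let the core be $[\alpha,\beta)$ and the subspace be $W$. Put $\Omega=\Omega(W,A_\alpha)$ and $h_t=\operatorname{tr}(\Omega\bar H_t)$. For $t$ in the core,
$$
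\Omega\preceq A_\alpha^{-1}\preceq A_t^{-1},\qquad g_t(W)\le K(h_t-h_{t+1}).
$$
By (9), (10) and Lemma 2, the sum of $g_t(W)/\varepsilon_t$ over the core is $O(s)$. There are at most two terminal blocks at each level.

A step that was not discarded lies in a core at every level. By (15), the sum of $g_t/\varepsilon_t$ over these steps is $O(s(\bar a+1))$. Hence (8) gives $D=O(s(\bar a+1))$. Combining this with Step 2, we obtain $D=O(sL)$. $\square$

### B.3 Proof of Theorem 3

The auxiliary notation of this subsection is independent of B.1 and B.2. Put
$$
\omega=\delta/10,\qquad\Lambda=e^{\pi/(2\omega)},\qquad r=1-1/\Lambda,\qquad h=1-r^2.
$$
On the unit disc, consider
$$
f(z)=(1-z)^{-\mathrm i\omega}=\sum_{\ell\ge0}b_\ell z^\ell.
$$
We have $f(0)=1$, $f(r)=\mathrm i$, and $e^{-\pi\omega/2}\le|f|\le e^{\pi\omega/2}$. This function will produce a covariance matrix close to the identity whose triangular factor is far from the identity. That possibility reflects the classical unboundedness of triangular truncation [13].

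Define $a_{-1}=0$, $a_\ell=\sum_{j=0}^\ell b_jr^{\ell-j}$ and $\psi(\ell)=(\operatorname{Im}a_\ell)^2$.

**Lemma 4.** *We have $a_0=1$, $|b_\ell|\le1$, $\sum_\ell|b_\ell|^2\le2$ and $|\operatorname{Re}a_\ell|\le1$. Moreover, for every integer $x\ge0$,*
$$
\sum_{\ell\ge0}\psi(\ell)\le8\Lambda^4,\qquad\sum_{\alpha\ge0}\psi(\lfloor x/2^\alpha\rfloor)\le20/\omega. \tag{16}
$$

**Proof.** The partial sums of the coefficients are
$$
\sigma_\ell=\sum_{j=0}^\ell b_j=\prod_{j=1}^\ell(1+\mathrm i\omega/j),
$$
and $b_\ell=\mathrm i\omega\sigma_{\ell-1}/\ell$ for $\ell\ge1$. Since $\omega\le0.1$, we have $|\sigma_\ell|\le1.01$ and $|b_\ell|\le1.01\omega/\ell$. This proves the claims about $b_\ell$.

Put $\vartheta_\ell=\omega\sum_{j=1}^\ell1/j$. Summation by parts gives
$$
a_\ell=r^\ell\sigma_\ell+(1-r)\sum_{j=0}^{\ell-1}r^{\ell-1-j}(\sigma_\ell-\sigma_j).
$$
Here $|\sigma_\ell-\sigma_j|\le1.01(\vartheta_\ell-\vartheta_j)$. The weights increase with $j$ and sum to at most one. The numbers $\vartheta_\ell-\vartheta_j$ decrease with $j$ and have average $\omega$. Chebyshev's sum inequality therefore gives
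$$
|a_\ell|\le1.01(r^\ell+\omega). \tag{17}
$$

If $\vartheta_\ell>\pi/2$, then $\ell>\Lambda/e$ and $r^\ell<0.7$, so $|a_\ell|<1$. If $\vartheta_\ell\le\pi/2$, then $\sigma_0,\dots,\sigma_\ell$ lie in the first quadrant. Thus $\operatorname{Re}b_j\le0$ for $1\le j\le\ell$, and
$$
1\ge\operatorname{Re}a_\ell\ge r^\ell+\operatorname{Re}\sigma_\ell-1\ge-1.
$$

For $\ell\ge1$, the inequality $1/j\le(\ell-j+1)/\ell$ gives
$$
|a_\ell|\le r^\ell+\sum_{j=1}^\ell r^{\ell-j}/j\le2\Lambda^2/\ell.
$$
Together with (17), this shows that $\psi(\ell)\le4\min(1,\Lambda^4/\ell^2)$. Since $\psi(0)=0$, the first bound in (16) follows.

Each interval $[2^j,2^{j+1})$ contains at most one of the numbers $\lfloor x/2^\alpha\rfloor$. The second sum is therefore at most
$$
4\sum_{j\ge0}\min(1,\Lambda^44^{-j})\le8\log_2\Lambda+10\le20/\omega.\qquad\square
$$

**Step 1: Parameters.** Throughout, $A$ is large for the given $\delta$, and all estimates are uniform in $s\ge8^A$. Set
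$$
N=\lceil\Lambda^4\rceil A,\qquad J=N2^A.
$$
Let $B$ be the largest power of two not exceeding $s/(8J)$, and put $M=\lfloor\omega B/(100N)\rfloor$. Then $M/(AJ)\to\infty$ as $A\to\infty$.

For $1\le t\le2J+1$, define $M_t=M+4At$ and $\varepsilon_t=h/M_t$. Also put $\varepsilon=h/M$. For large $A$,
$$
\varepsilon/2\le\varepsilon_t\le\varepsilon,\qquad
\varepsilon_t\ge(1+2A/M)\varepsilon_{t+1},\qquad
100hN/\omega\le\varepsilon B\le200hN/\omega. \tag{18}
$$

**Step 2: One chain.** Let $\xi_k,\eta_k$, $k\ge0$, be independent standard normal variables. Define real variables $w_k,u_k$ by
$$
w_k+\mathrm iu_k=\sum_{j=0}^kb_{k-j}(\xi_j+\mathrm i\eta_j).
$$
Multiplication of power series by $f$, or by $1/f$, has norm at most $e^{\pi\omega/2}$ on square-summable coefficients. The covariance operator of $(w_k,u_k)_{k\ge0}$ thus has spectrum in $[e^{-\pi\omega},e^{\pi\omega}]$. Since $f(r)=\mathrm i$,
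$$
y:=\sum_{k\ge0}r^ku_k=\sum_{k\ge0}r^k\xi_k. \tag{19}
$$
So $y$ is a combination of the $u_k$, although it involves only the innovations $\xi_k$ of the $w_k$.

We keep the $N$ elements $(w_k,u_k)$, $0\le k<N$, and combine the later $u_k$ into
$$
z_0=\sqrt h\,r^{-N}\sum_{k\ge N}r^ku_k.
$$
The coefficient vector has unit length, so the same spectral bounds hold for this finite collection.

By (19), $z_0$ is the sum of a linear combination of $(\xi_k,\eta_k)_{k<N}$ and an independent standard normal variable. We may therefore write $z_0=z+\sqrt\omega\,e$, where $e$ is standard normal and independent of $z$ and $(\xi_k,\eta_k)_{k<N}$ jointly. The covariance matrix of $(w_k,u_k)_{k<N}$ and $z$ has spectrum in
$$
[e^{-\pi\omega}-\omega,\ e^{\pi\omega}]. \tag{20}
$$
We call this collection a *chain*, with response $y$, *remainder* $z$ and noise $e$.

**Step 3: The model.** Take an independent chain for every pair $(\alpha,j_0)$ with $0\le\alpha<A$ and $1\le j_0\le J/2$. Place its $k$th element at *position* $j_0+k2^\alpha\in\{1,\dots,J\}$. Each position holds at most one element for each pair $(\alpha,k)$, and hence at most $AN\le B$ elements.

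To *split* a variable $x$ into $M'$ parts, adjoin $M'-1$ new independent standard normal variables, and apply an orthogonal matrix whose first column is constant and positive. Each part equals $x/\sqrt{M'}$ plus a term of variance $1-1/M'$ built from the new variables.

There are three kinds of covariates.

* *Decoys.* Split each $w_k$ at position $j$ into $M_{2j-1}$ parts.
* *Pairs.* At position $j$, complete the list of the $u_k$ placed there to length $B$ with new independent standard normal variables. Apply an orthogonal Hadamard matrix, with entries $\pm B^{-1/2}$, and call the results $v_{B+1},\dots,v_{2B}$. Let $v_1,\dots,v_B$ and $\zeta_1,\dots,\zeta_{2B}$ be new independent standard normal variables. The covariates are
$$
x_l^\pm=(\zeta_l\pm v_l)/\sqrt2,\qquad1\le l\le2B.
$$
We call a pair *plain* if $l\le B$, and *loaded* otherwise.
* *Remainder parts.* Split each remainder, including those introduced next, into at least $16/\varepsilon$ parts.

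Position $j$ also has a *clock response*, which controls when its pairs are selected. With $\gamma=\gamma_j=(1-2\varepsilon_{2j})^{1/2}$, it is
$$
\sum_{l=1}^{2B}\gamma^l\zeta_l+\frac{\gamma^{2B+1}}{\sqrt{1-\gamma^2}}\big(\sqrt{1-\omega}\,z+\sqrt\omega\,e\big). \tag{21}
$$
Its remainder $z$ and its noise $e$ are new independent standard normal variables.

There are $AJ/2+J\le AJ\le q$ responses, and they are independent. Rescale each to have noise variance one. Use them as coordinates along orthonormal vectors in the range of $Q$. Add independent Gaussian noise of variance one in the remaining directions of that range, and of variance $1/2$ in its orthogonal complement. This gives model (1) with $V=(I+P_Q)/2\in\mathcal V$, where $P_Q$ projects onto the range of $Q$.

The decoys are inactive, by (19) and (21). All pair members and remainder parts are active. There are $4BJ\le s/2$ pair members. The minimum number of remainder parts is at most
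$$
AJ\lceil16/\varepsilon\rceil\le17\Lambda MAJ\le BJ\le s/8.
$$
We may therefore use exactly $s-4BJ\ge s/2$ remainder parts, so that $|\mathcal B|=s$. The number of decoys is at least
$$
\frac{AJ}{2}NM\ge\frac{\omega ABJ}{400}\ge\frac{\delta As}{64000}. \tag{22}
$$

The covariates are an orthogonal transformation of independent chains and standard normal variables. Their covariance spectrum therefore lies in (20). Each covariate has variance $1+o(1)$. For large $A$, their correlation matrix has spectrum in $[1-\delta/2,1+\delta/2]$. Standardization does not affect the procedure, so we keep the original scaling in the calculations below.

The ratio of total variance to noise variance is $r^{-2N}/\omega$ for a chain response and $\gamma_j^{-4B}/\omega$ for a clock response. By (18), the standardized model satisfies
$$
\rho\le\frac2\omega\max\Big(r^{-2N},\ \max_j\gamma_j^{-4B}\Big)\le e^{C_1A}.
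$$
Let $p_0$ be the number of covariates constructed. For $p>p_0$, add independent standard normal inactive covariates. This proves claims 1 and 2.

**Step 4: The population path.** We first run the procedure with population covariances. We claim that it follows this schedule, for $j=1,\dots,J$.

* Stage $2j-1$ selects all decoys at position $j$, in some order.
* Stage $2j$ selects the pairs at position $j$ in the order $l=1,\dots,2B$. The two members of a pair may come in either order.

Consider any selected set reached before this schedule ends. Let $t\in\{2j-1,2j\}$ be the current stage. Call a covariate *admissible* if the schedule allows it next. We show that every admissible covariate has a strictly larger criterion than every inadmissible one.

The *innovation* of a decoy or pair member is obtained by replacing $w_k,u_k$ with $\xi_k,\eta_k$ in its definition. These innovations are orthonormal. Each such covariate differs from its innovation by a combination of innovations at earlier positions. The selected covariates thus span the same space as their innovations.

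Let $v(x)$ be the population value of $v_{kt}$ for a covariate $x$. By Lemma 4, $w_k$ and $u_k$ have variance between 1 and 2. In both versions of the procedure, every unselected decoy or pair member therefore satisfies
$$
1\le v(x)\le\operatorname{Var}(x)\le1+A/M. \tag{23}
$$

Write $\widetilde y$ for the residual of a response $y$ given the selected covariates. The chain residuals involve only decoy innovations and their own independent tails. The clock residuals involve only pair innovations and their own independent tails. Different responses use disjoint sets of innovations, so their residuals are uncorrelated.

All population matrices in (2) belong to $\mathcal V$. The likelihood gain of $x$ is therefore $-\log\{1-\chi(x)/v(x)\}$, where
$$
\chi(x)=\sum_{y}\frac{\operatorname{Cov}(x,\widetilde y)^2}{\operatorname{Var}(\widetilde y)}.
$$
It suffices to compare the ratios $\chi(x)/v(x)$.

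*Contributions of chain responses.* Fix a chain, and let $k_0$ be the number of its elements at positions before $j$. Let $\phi$ be the selected fraction of the decoys of element $k_0$. We take $\phi=0$ unless that element is at position $j$. By (19),
$$
\operatorname{Var}(\widetilde y)=r^{2k_0}(1-\phi h)/h,
$$
$$
\operatorname{Cov}(w_{k_0+\ell}+\mathrm iu_{k_0+\ell},\widetilde y)=r^{k_0}(a_\ell-\phi b_\ell)=r^{k_0}\{(1-\phi)a_\ell+\phi ra_{\ell-1}\}.
$$
Since $(1-\phi)+\phi r^2=1-\phi h$, the Cauchy–Schwarz inequality and Lemma 4 give
$$
\frac{\operatorname{Cov}(w_{k_0+\ell},\widetilde y)^2}{\operatorname{Var}(\widetilde y)}\le h,\qquad
\frac{\operatorname{Cov}(u_{k_0+\ell},\widetilde y)^2}{\operatorname{Var}(\widetilde y)}\le h\{(1-\phi)\psi(\ell)+\phi\psi(\ell-1)\}. \tag{24}
$$

An unselected decoy at position $j$ has covariance $r^{k_0}/\sqrt{M_{2j-1}}$ with its chain residual. Its contribution is $\varepsilon_{2j-1}/(1-\phi h)\ge\varepsilon_{2j-1}$. By (24), a decoy of a later stage receives at most $\varepsilon_{t+1}$ from the chains. The pairs at position $j$ receive nothing from the chains, since $\psi(0)=\psi(-1)=0$. Plain pairs receive nothing from them at any position.

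Now take a member of a loaded pair at position $j'>j$. For the element at that position with indices $(\alpha,k)$, the lag in (24) is
$$
\ell=\min\{k,\lfloor(j'-j)/2^\alpha\rfloor\}.
$$
If $\phi>0$, then $\ell-1=\lfloor(j'-j-1)/2^\alpha\rfloor$. Each $u_k$ at that position enters the pair member with coefficient $\pm(2B)^{-1/2}$. By (16), the total contribution of the chains is at most
$$
\frac h{2B}\sum_{\alpha<A}\sum_{k<N}\Big\{\psi(k)+\psi\Big(\Big\lfloor\frac{j'-j}{2^\alpha}\Big\rfloor\Big)+\psi\Big(\Big\lfloor\frac{j'-j-1}{2^\alpha}\Big\rfloor\Big)\Big\}
\le\frac h{2B}\Big(8N+\frac{40N}\omega\Big)\le0.21\,\varepsilon. \tag{25}
$$
The absence of a factor $A$ in this bound is what makes the example work.

*Contributions of clock responses.* Suppose that stage $2j'$ has not begun. The clock at position $j'$ then contributes $\varepsilon_{2j'}\gamma_{j'}^{2(l-1)}$ to its own $x_l^\pm$, and nothing to other pairs or to decoys. For a loaded pair, this is at most $\varepsilon e^{-\varepsilon B}=o(\varepsilon)$, by (18).

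During stage $2j$, suppose that the pairs before $l$ have been selected. The clock contributes $\varepsilon_{2j}\gamma_j^{2(l'-l)}$ to $x_{l'}^\pm$, for $l'\ge l$. If one member of pair $l$ has also been selected, the contributions to the remaining members are all divided by $1-\varepsilon_{2j}$.

In the conditional version, these covariates all have $v=1$. In the residual version, plain pairs have $v=1$, and loaded pairs have a common value $v\ge1$. The value is common because the inputs to the Hadamard matrix are independent and its entries have equal modulus. In both versions, the unselected members of pair $l$ therefore strictly beat the later pairs at this position.

When exactly one member of pair $l$ has been selected, the clock residual contains the innovation $\widetilde x$ of the other member. It then contributes at most $2\varepsilon\operatorname{Cov}(x,\widetilde x)^2$ to a decoy or pair member $x$ at a later position. Since $|b_\ell|\le1$, the absolute covariance is at most $(2BM)^{-1/2}$ for a decoy and at most $AN/(2B)$ for a loaded pair. It is zero for a plain pair.

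*Remainder parts.* Bessel's inequality gives $\chi(z)\le\operatorname{Var}(z)\le2$ for each remainder $z$. Each of its parts therefore has $\chi\le\varepsilon/8$ and $v\ge1/2$.

Collecting these estimates and using (23), we obtain the following bounds.

| Covariate | Bound on $\chi/v$ |
|---|---|
| Admissible | at least $\varepsilon_t/(1+A/M)$ |
| Decoy of a later stage | at most $\varepsilon_{t+1}+\varepsilon/(BM)$ |
| Member of a plain pair of a later stage | at most $\varepsilon_{t+1}$ |
| Member of a loaded pair of a later stage | at most $(0.21+o(1))\varepsilon$ |
| Remainder part | at most $\varepsilon/4$ |
| Added independent covariate | $0$ |

By (18), the first bound strictly exceeds all the others for large $A$. Inadmissible pairs of the current stage were treated above. The claim follows by induction. The schedule selects every decoy and no remainder part.

**Step 5: The sample path.** The schedule has finitely many possible selected sets, and they do not depend on $n$ or $p$. The strict inequalities above therefore hold with a fixed positive margin.

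If $\log p=o(n)$, all sample covariances among the covariates and responses converge uniformly in probability. This follows from exponential tail bounds for products of Gaussian variables and a union bound. The function $l$ is finite and convex on the positive definite cone, and hence continuous there. The criteria (2) thus converge uniformly over the scheduled sets and all candidates.

With probability tending to one, the sample procedure follows the schedule. By (22), the schedule lasts more than $10^{-5}\delta As$ steps. During these steps, at least $s/2$ active covariates remain unselected. $\square$

### B.4 Proofs of Corollaries 4 and 5

**Proof of Corollary 4.** Fix $D$. Uniform convergence of the sample covariances shows that A.1 holds, with $\delta$ replaced by $(1+\delta)/2$, with probability tending to one. Condition A.2 holds for large $n$. Theorem 2, applied conditionally on the covariates, gives the upper bound.

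For the lower bound, put $A=\lfloor L/\max(C_1,\log8)\rfloor$. We may assume $A_0\ge1$. If $A\ge A_0$, then $\min(q,s)\ge8^A$ and $e^{C_1A}\le\rho$, so Theorem 3 applies. Otherwise $L$ is bounded in terms of $\delta$, and the trivial bound $D^*\ge s$ suffices. $\square$

**Proof of Corollary 5.** For (a), the pursuit depends on $Y$ only through its column space. We may therefore take $m=q$, so that $\Pi$ is the identity.

Suppose that $\mathcal B\not\subset S_D$, and keep the selected path fixed. Inequalities (4) and (5) hold with $\mathcal E=0$. They show that some $c_{kt}$ is nonzero at every step.

In B.2, use $A_t=H_t+\eta I$ with a small $\eta>0$. Each $c_{kt}$ lies in the range of $H_t$, so
$$
c_{kt}^TA_t^{-1}c_{kt}\to c_{kt}^TH_t^+c_{kt}\qquad\text{as }\eta\to0.
$$
The selection rule then implies (6) for all $t<D$, once $\eta$ is small enough. Inequality (7) holds with $A_t$ in place of $\Sigma_t$. Inequalities (9) and (10) hold with $\nu=s\min_{t<D}\varepsilon_t>0$. Steps 3 and 4 of B.2 use only these inequalities and their consequence (8). They give $D=O(s\log(2q))$, which proves (a).

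For (b), use the construction of B.3 with $A=\lfloor\log_8q\rfloor$ and without noise. That is, take $z=z_0$ in each chain, and replace the parenthesis in (21) by $z$. Keep only the chain and clock responses, of which there are at most $q$. The calculations of Step 4 are unchanged.

Let $X$ be the square root of the correlation matrix of the covariates, and let $\Theta$ be the corresponding coefficient matrix. The pursuit maximizes exactly $\chi/v$ in the conditional version. It therefore follows the schedule, and (22) proves (b). $\square$
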